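# Noise-Free Subgradient Methods Can Fail on Weakly Convex Functions: The Exact Condition on Decreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic subgradient methods on weakly convex functions usually bound an average of stationarity measures along the run. The last iterate is known to approach stationarity if the steps are square-summable or the objective has the Sard property. We show that these hypotheses cannot both be dropped, even without noise. For every nonincreasing sequence $\eta_t\to0$ with $\sum_t\eta_t^2=\infty$, some Lipschitz weakly convex function on $\mathbb R^4$ has a bounded subgradient sequence with a non-stationary limit point. No such example exists in the plane.

In $\mathbb R^6$ the function can be made smooth near every iterate. The failure then extends to every continuous step-size rule that depends on gradient norms and, for norms in $[1/2,1]$, is comparable to such a sequence. This includes AdaGrad-Norm with any parameters.

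As a consequence, we determine which nonincreasing, vanishing, non-summable steps make the last iterate of SGD almost surely approach stationarity on all Lipschitz, lower-bounded, weakly convex problems in dimension at least six. The condition is $\sum_t\eta_t^p<\infty$ for noise with a bounded $p$-th moment, $1<p\le2$, and $\sum_t\eta_t^2<\infty$ for sub-Weibull noise.

## 1. Introduction

We study the problem

$$\min_{z\in\mathcal X}f(z),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex and $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. The basic algorithm is

$$z_{t+1}=\Pi_{\mathcal X}(z_t-\eta_tg_t).\tag{2}$$

We call (2) the *subgradient method* when $g_t\in\partial f(z_t)$. We call it *SGD* when $g_t=g(z_t,\xi_t)$ for independent samples $\xi_t$ and $\mathbb E_\xi g(z,\xi)\in\partial f(z)$. The noise $\epsilon(z,\xi)=g(z,\xi)-\mathbb E_\xi g(z,\xi)$ is commonly modeled in one of two ways.

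**Assumption 1.1 ($p$-BCM).** For some $p\in(1,2]$ and $\sigma>0$, $\mathbb E\|\epsilon(z,\xi)\|^p\le\sigma^p$ for all $z\in\mathcal X$.

**Assumption 1.2 (sub-Weibull).** For some $\theta\ge1/2$ and $\sigma>0$, $\mathbb E\exp\{(\|\epsilon(z,\xi)\|/\sigma)^{1/\theta}\}\le2$ for all $z\in\mathcal X$.

Zhu, Xu, Wang and Ji (2026) ask under which conditions SGD converges in this setting. They bound the average of the squared Moreau-envelope gradients under each assumption, using $\eta_t=\gamma/\sqrt t$ in the sub-Weibull case. They also analyze clipping and propose AdaGrad as the next method to study.

An average does not describe the point held when the run is stopped. Classical last-iterate results use one of two further hypotheses. The first, $\sum_t\eta_t^2<\infty$, excludes the standard schedule $\gamma/\sqrt t$. The second is the *Sard property*: the set of stationary values of $f$ contains no interval. Weak convexity does not imply it. Since square-summability is usually explained as a way to control noise, one may expect it to be unnecessary for exact subgradients, as it is for convex functions.

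*Q1: Without noise, do vanishing non-summable steps make the subgradient method approach stationarity on weakly convex functions?*

*Q2: If not, can clipping, normalization or AdaGrad repair it?*

*Q3: Which steps make the last iterate of SGD approach stationarity under heavy-tailed noise?*

Our contributions are as follows.

1. For nonincreasing, vanishing, non-summable steps and $d\ge4$, bounded subgradient sequences always approach stationarity **if and only if** $\sum_t\eta_t^2<\infty$. For $d\le2$ they always do (Theorem 4.3). This answers Q1 except in dimension three.
2. In $\mathbb R^6$ we construct failures for all *regular* norm-based rules whose envelope is not square-summable (Definition 4.1, Theorem 4.2). The function is differentiable at every iterate, so the choice of subgradient plays no role. This answers Q2 negatively for these rules.
3. For the same prescribed steps and $d\ge6$, we obtain the exact condition for SGD under each noise assumption (Corollary 5.2), which answers Q3.

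The counterexamples are the main result. The positive statements are short deductions from known tools.

## 2. Related Work

**Weakly convex optimization.** Davis & Drusvyatskiy (2019) introduced the Moreau-envelope analysis, which gives complexity $O(\varepsilon^{-4})$. Li & Pan (2026) show that this is optimal even with exact oracles. Alacaoglu et al. (2021) treat adaptive steps. For heavy tails, see Zhu et al. (2026) and, in the convex and smooth cases, Fatkhullin et al. (2025). The nonconvex guarantees in these works concern averages or selected iterates.

**Last-iterate convergence.** Sard-type hypotheses go back to Nurminskii (1973) and appear in Benaïm et al. (2005), Duchi & Ruan (2018) and Davis et al. (2020). Li & Milzarek (2022) avoid them under bounded variance by using square-summable steps. Jin et al. (2025) allow slower schedules for $d$-times differentiable objectives, to which they apply Sard's theorem.

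**Counterexamples.** Daniilidis & Drusvyatskiy (2020) give pathological subgradient sequences for general Lipschitz functions. The closest work is Ríos-Zertuche (2020). He constructs a path-differentiable function on $\mathbb R^2$, together with step sizes, whose subgradient sequence has non-critical limit points. By Theorem 4.3(c), no such planar example can be weakly convex.

We borrow his global design: a Whitney (1935) curve of stationary points, closed into a loop by a descending arc. We also follow him in modifying the function near each iterate. Using the second-order error of a step to raise the objective is an idea of Drori & Shamir (2020), who use noise in fresh coordinates. Our new ingredient is a weakly convex device that steers the exact method with one extra coordinate. To our knowledge, no weakly convex counterexample of this kind has been published.

## 3. Preliminary

**Notations.** Norms are Euclidean, $a\wedge b=\min\{a,b\}$, and $\partial f$ is the Fréchet subdifferential.

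**Assumption 3.1.** The function $f$ is closed, $\rho$-weakly convex and bounded below on $\mathcal X\subseteq\operatorname{int}\operatorname{dom}f$. Its subgradients on $\mathcal X$ have norm at most $G$.

**Moreau envelope.** Let
$$\varphi(z)=\min_{z'\in\mathcal X}\{f(z')+\rho\|z'-z\|^2\},$$
and let $\hat z$ be the minimizer. The gradient $\nabla\varphi(z)=2\rho(z-\hat z)$ is Lipschitz and vanishes exactly at the stationary points of (1) (Davis & Drusvyatskiy, 2019).

We say that a run **converges** if $\nabla\varphi(z_t)\to0$. For a bounded run, this means that every limit point is stationary.

## 4. Subgradient Methods without Noise

We treat prescribed and adaptive steps together.

**Definition 4.1.** A rule $\eta_t=h_t(\|g_1\|,\dots,\|g_t\|)$ is *regular with envelope* $\{\tau_t\}$ if $\tau_t>0$ is nonincreasing and tends to zero, each $h_t$ is continuous on $[1/2,1]^t$, and for some $A\ge1$,
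$$\tau_t\le h_t\le A\tau_t\quad\text{on }[1/2,1]^t.$$

The following rules are regular with $A=2$ whenever the listed envelope is nonincreasing and tends to zero.

| Method | Step size $\eta_t$ | Envelope $\tau_t$ |
|---|---|---|
| Prescribed | $\gamma_t$ | $\gamma_t$ |
| Normalized | $\gamma_t/\Vert g_t\Vert$ | $\gamma_t$ |
| Clipped | $\gamma_t(1\wedge\lambda_t/\Vert g_t\Vert)$ | $\gamma_t(1\wedge\lambda_t)$ |
| AdaGrad-Norm | $\gamma\,(b_0^2+\sum_{s\le t}\Vert g_s\Vert^2)^{-1/2}$ | $\gamma(b_0^2+t)^{-1/2}$ |

**Theorem 4.2.** *Consider a regular rule with $\sum_t\tau_t^2=\infty$. There are a 1-Lipschitz, 1-weakly convex, lower-bounded function $f:\mathbb R^6\to\mathbb R$ and a point $z_1$ such that the unconstrained subgradient method with this rule has the following properties.*

*(a) Near each iterate, $f$ is a quadratic polynomial.*

*(b) The iterates are bounded.*

*(c) One of their limit points is not stationary, and the values $f(z_t)$ have no limit.*

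*The same holds with projection onto any sufficiently large ball centered at the origin. For prescribed steps, $f$ can be chosen so that (b) and (c) hold for an open set of initial points.*

The envelope of AdaGrad-Norm is never square-summable, so no choice of its parameters avoids the theorem. The schedule $\gamma/\sqrt t$ is also covered. Since zero noise satisfies Assumption 1.2, the average guarantee in Theorem 4.4 of Zhu et al. (2026) cannot be strengthened to last-iterate convergence.

For prescribed steps we obtain an exact criterion.

**Theorem 4.3.** *Let $\eta_t>0$ be nonincreasing, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*

*(a) If $\sum_t\eta_t^2<\infty$, every subgradient sequence converges under Assumption 3.1.*

*(b) If $\sum_t\eta_t^2=\infty$ and $d\ge4$, some 1-Lipschitz, 1-weakly convex, lower-bounded function on $\mathbb R^d$ has a bounded subgradient sequence that does not converge.*

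*(c) If $d\le2$, every bounded subgradient sequence converges under Assumption 3.1.*

Part (a) is known and is included for comparison.

**Idea of the construction.** We begin with a function on $\mathbb R^3$ that has a Lipschitz gradient and increases along a fractal curve of stationary points. Over a piece of the curve of diameter $r$, it rises by about $r^2$.

We add a fourth coordinate, in which the method zigzags across a kink with amplitude of order $\eta$. The point where the zigzag lands selects one of many smooth pieces. Weak convexity permits pieces whose values differ by $O(\eta)$ to have gradients that differ by order $\sqrt\eta$ in the first three coordinates. Within distance $O(\sqrt\eta)$ of the curve, this force can be made to exceed the true slope.

During steps of total size one, the iterate therefore travels a distance of order $\sqrt\eta$ and gains height of order $\eta$. The total gain is of order $\sum_t\eta_t^2$. If this sum diverges, the iterate reaches the top, slides down a non-stationary slope, and starts again.

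## 5. SGD with Heavy-Tailed Noises

The matching positive result does not need a bounded domain.

**Theorem 5.1.** *Suppose that Assumptions 1.1 and 3.1 hold. If the deterministic steps satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^p<\infty$, then SGD converges almost surely.*

**Corollary 5.2.** *Let $d\ge6$ and let $\{\eta_t\}$ be as in Theorem 4.3. Fix the noise parameters, and consider all instances satisfying Assumption 3.1.*

*(a) Under Assumption 1.1, SGD converges almost surely on every instance if and only if $\sum_t\eta_t^p<\infty$.*

*(b) Under Assumption 1.2, SGD converges almost surely on every instance if and only if $\sum_t\eta_t^2<\infty$. The criterion is the same when the noise is zero.*

Thus tails affect the admissible steps only when the variance can be infinite. Once it is finite, removing the noise altogether admits no further schedule of this type.

## 6. Conclusion

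For nonincreasing steps in dimension at least four, square-summability is needed in weakly convex optimization even when the subgradients are exact. In dimension six, regular norm-based adaptation does not remove the need for it.

Several questions remain open. We do not settle dimension three. We also do not treat momentum, coordinate-wise scaling, rules that use function values, or steps far from monotone. The examples are worst-case constructions with very large constants, and they do not contradict any average guarantee.

## A. Useful Lemmas

**Lemma A.1** (Whitney extension; Stein, 1970, Chapter VI). *Let $E\subset\mathbb R^3$ be bounded. Suppose that $W:E\to\mathbb R$ and $N:E\to\mathbb R^3$ satisfy, for some $C$ and all $x,x'\in E$,*
$$\|N(x)-N(x')\|\le C\|x-x'\|,\qquad|W(x')-W(x)-\langle N(x),x'-x\rangle|\le C\|x-x'\|^2.$$
*Then $W$ extends to $\mathbb R^3$ with a Lipschitz gradient that equals $N$ on $E$.*

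**Lemma A.2** (Bates, 1993). *If $d\le2$ and $\varphi:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient, then its critical values form a Lebesgue null set.*

**Lemma A.3.** *Let Assumption 3.1 hold. For $z\in\mathcal X$, $\bar g\in\partial f(z)$, $g\in\mathbb R^d$ and $z^+=\Pi_{\mathcal X}(z-\eta g)$,*
$$\langle\nabla\varphi(z),\bar g\rangle\ge\tfrac12\|\nabla\varphi(z)\|^2,$$
$$\varphi(z^+)\le\varphi(z)-\eta\langle\nabla\varphi(z),g\rangle+\min\{\rho\eta^2\|g\|^2,\,4G\eta\|g\|\}.$$

*Proof.* The proximal subproblem is $\rho$-strongly convex, so $f(z)-f(\hat z)\ge\frac32\rho\|z-\hat z\|^2$. Weak convexity then gives $\langle\bar g,z-\hat z\rangle\ge\rho\|z-\hat z\|^2$, which is the first claim. In particular, $\|\nabla\varphi\|\le2G$ on $\mathcal X$.

The quadratic remainder follows by expanding $\varphi(z^+)\le f(\hat z)+\rho\|\hat z-z+\eta g\|^2$. The linear remainder follows from $\|\nabla\varphi\|\le2G$ and $\|z^+-z\|\le\eta\|g\|$. ∎

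**Lemma A.4.** *Let $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Suppose that $\|z_t-z_s\|\le C\sum_{s\le i<t}\eta_i+o(1)$ as $s\to\infty$, uniformly in $t>s$. If the run does not converge, there are $\varepsilon,c>0$ and infinitely many disjoint index intervals $J$ with $\sum_{t\in J}\eta_t\ge c$ and $\|\nabla\varphi(z_t)\|\ge\varepsilon$ on $J$.*

*Proof.* Start the intervals at late times with $\|\nabla\varphi(z_s)\|\ge2\varepsilon$. Since $\nabla\varphi$ is Lipschitz, its norm stays at least $\varepsilon$ until a fixed total step has elapsed. ∎

## B. Missing Proofs

### B.1. A function that increases along stationary points

Set $b=2^{24}$, $\ell_j=b^{-j}$, $\mathbf 1=(1,1,1)$ and $n=\mathbf 1/\sqrt3$.

**The curve.** The *spindle* of a segment consists of the points that project onto the segment, at some distance $m$ from the nearer endpoint, and lie within $m/100$ of the segment.

Start with the straight lattice path from $(0,0,0)$ to $(b,0,0)$. For $i=3b/8,\,3b/8+2,\dots,5b/8-2$, replace the edge from $(i,0,0)$ to $(i+1,0,0)$ by the following detour. Take $4(b-1)$ steps along a serpentine path in the grid $\{i\}\times\{0,\dots,2\sqrt b\}^2$, step to the next plane, and retrace the serpentine there.

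There are $b/8$ detours, so the resulting *generator* is self-avoiding and has $b^2$ edges. The spindles of all its edges lie in the spindle of the original segment. This is clear for edges on the axis. The other spindles have first coordinate in $[b/3,2b/3]$ and lie within $4\sqrt b\le b/300$ of the axis.

Let $\Gamma_0$ be the path $0\to(1,0,0)\to(1,1,0)\to\mathbf 1$. Obtain $\Gamma_{j+1}$ by replacing each edge of $\Gamma_j$ with a copy of the generator, scaled by $\ell_{j+1}$ and moved by a lattice isometry. Spindles of distinct edges of one lattice meet only at common endpoints. By induction, $\Gamma_j$ is a self-avoiding path in $\ell_j\mathbb Z^3$ with $3b^{2j}$ edges.

The vertex sets $V_j$ increase with $j$. Let $\Gamma$ be the closure of their union, and put $D(x)=\operatorname{dist}(x,\Gamma)$. For every $j$, the set $\Gamma$ lies in the spindles of $\Gamma_j$. Hence every $x\in\Gamma$ has two coordinates whose distances from $\ell_j\mathbb Z$ are at most

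$$\tfrac1{100}\big(\tfrac{\ell_j}2\wedge\operatorname{dist}(x,\ell_j\mathbb Z^3)\big).\tag{3}$$

Give the $k$-th vertex of $\Gamma_j$, counted from zero, the height $H=k\ell_j^2/4$. This is consistent across levels, with $H(0)=0$ and $H(\mathbf 1)=3/4$. For all vertices $v,v'$,

$$|H(v)-H(v')|\le2b^2\|v-v'\|^2.\tag{4}$$

Indeed, for $v\ne v'$ take the least $j\ge0$ with $|H(v)-H(v')|>\ell_j^2/2$. The two vertices lie in spindles of edges of $\Gamma_j$ that are neither equal nor consecutive. Thus $\|v-v'\|\ge0.99\ell_j$, while $|H(v)-H(v')|\le b^2\ell_j^2$.

**The function.** Below, $\nu$ denotes a vector orthogonal to $n$. For a vertex $v\notin\{0,\mathbf 1\}$ that first appears at level $j(v)$, prescribe

$$W(x)=H(v)+\tfrac12\|x-v\|^2\quad\text{on}\quad C_v=\{v+sn+\nu:\ 0\le s\le\ell_{j(v)}/7,\ \|\nu\|\le s/20\}.$$

With $m(s)=s\wedge(\sqrt3-s)$, also prescribe

$$W(sn+\nu)=\int_0^sm+\tfrac12\|\nu\|^2\quad\text{on}\quad U=\{sn+\nu:\ 0\le s\le\sqrt3,\ \|\nu\|\le m(s)/20\}.$$

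Let $C_0$ be the half of $U$ with $s\le\sqrt3/2$. There $W(x)=\frac12\|x\|^2$.

**Lemma B.1.** *There is a compactly supported $W:\mathbb R^3\to\mathbb R$ with an $L$-Lipschitz gradient, $L\ge1$, whose values and gradients on these sets are given by the formulas above. Moreover, $\|\nabla W(x)\|\le LD(x)$.*

*Proof.* The *pieces* are $U$ and the sets $C_v$ with $v\notin\{0,\mathbf 1\}$. The *anchor* of $x\in C_v$ is $v$. The anchor of $x\in U$ is the nearer of $0$ and $\mathbf 1$, both of level zero. If $v$ is the anchor of $x$, the prescribed gradient has norm $\|x-v\|$, and $|W(x)-H(v)|\le\frac12\|x-v\|^2$.

We first show that

$$D(x)\ge\tfrac12\|x-v\|.\tag{5}$$

Write $\ell=\ell_{j(v)}$ and $x-v=\pm sn+\nu$, where $s\le\sqrt3\ell/2$ and $\|\nu\|\le s/20$. Every coordinate of $x$ is then at least $0.52\|x-v\|$ from $\ell\mathbb Z$. A point of $\Gamma$ within $\frac12\|x-v\|$ of $x$ would, by (3), have a coordinate within $0.015\|x-v\|$ of $\ell\mathbb Z$. This is impossible, which proves (5).

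Now take $x,x'$ in different pieces, with anchors $v,v'$. We may assume that $x'\notin U$ and $j:=j(v')\ge j(v)$. Then $\|v-v'\|\ge\ell_j$, so (5) gives
$$\|x-v'\|\ge\max\{\tfrac12\|x-v\|,\ \ell_j-\|x-v\|\}\ge\ell_j/3.$$
Since $\|x'-v'\|\le\ell_j/6$, we get $\|x-x'\|\ge\frac12\|x-v'\|>0$. Consequently
$$\|x-v\|\le4\|x-x'\|,\qquad\|x'-v'\|\le\|x-x'\|,\qquad\|v-v'\|\le6\|x-x'\|.$$
Together with (4), these bounds give the hypotheses of Lemma A.1 for points in different pieces. Within one piece, the hypotheses hold because its formula has a 1-Lipschitz gradient.

Extend $W$ and multiply by a smooth cutoff equal to one near the pieces. The gradient vanishes at every vertex, hence on $\Gamma$, which gives the last claim. ∎

### B.2. The weakly convex function on $\mathbb R^4$

Fix $A\ge1$ and define
$$M=25^3,\qquad R=2Ab^2,\qquad S=AR^M,\qquad\delta=10^{-4}R^{-M-1},$$
$$K=10AL/\delta,\qquad B=250K\delta^2,\qquad\eta_*=\delta/(100AL).$$
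Note that $\eta_*<B$.

For $j\ge1$, let
$$P_j=\{a\in\delta\ell_j\mathbb Z^3:\ \ell_j/25\le D(a)\le\ell_j\}.$$
These sets are disjoint. Give $a\in P_j$ a *color* $c\in\{1,\dots,M\}$ according to the residue of $a/(\delta\ell_j)$ modulo 25. For $(x,y)\in\mathbb R^3\times\mathbb R$, set

$$q_a(x,y)=R^cy-\tfrac12BR^{2c}\ell_j^2-\tfrac K2\big(1\wedge\|x-a\|^2\big),$$

$$F(x,y)=W(x)+\max\Big\{0,\ -S\,y,\ \sup_aq_a(x,y)\Big\}.\tag{6}$$

Each $q_a$ is a maximum of two $K$-weakly convex functions. Hence $F$ is $(L+K)$-weakly convex. It is bounded below and Lipschitz with constant $G_F=\|\nabla W\|_\infty+S+K$. Also $F(x,0)=W(x)$, and

$$(\nabla W(x),-\kappa)\in\partial F(x,0)\qquad\text{for all }\kappa\in[0,S].\tag{7}$$

A step using $\kappa=0$ is called *free*.

**Proposition B.2.** *Let $\tau_t>0$ be nonincreasing, with $\tau_t\to0$, $A\tau_1\le\eta_*$ and $\sum_t\tau_t^2=\infty$. Suppose that $\eta_t$ is a continuous function of $(g_1,\dots,g_t)$ with values in $[\tau_t,A\tau_t]$ whenever all $\|g_s\|\le G_F$. Then $F$ has a bounded subgradient sequence, with these steps, whose limit points include $(0,0)$, $(\frac12\mathbf 1,0)$ and $(\mathbf 1,0)$.*

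The second of these points is not stationary, since $\nabla W(\frac12\mathbf 1)=\frac12\mathbf 1$. The values of $F$ at the other two are $0$ and $3/4$.

### B.3. Steering the iterates

Partition time into the finite, possibly empty, *epochs*
$$I_j=\{t:\ B\ell_j^2\le\tau_t<B\ell_{j-1}^2\},\qquad j\ge1.$$
The *mass* of a set of indices is the sum of its $\tau_t$.

For $v\in V_j\setminus\{\mathbf 1\}$, define the *station* $o_j(v)=v+\ell_j\mathbf 1/16$. Put $o_j(\mathbf 1)=\mathbf 1-\ell_j\mathbf 1/16$. Let $v^+$ be the successor of $v$ on $\Gamma_j$.

The *route* from $o_j(v)$ to $o_j(v^+)$ is the edge $[v,v^+]$ translated by $\ell_j\mathbf 1/16$. If $v^+=\mathbf 1$, append three segments that reverse the signs of the offset one at a time. A route has length at most $11\ell_j/8$.

Every point of a route has two coordinates at distance $\ell_j/16$ from $\ell_j\mathbb Z$, and lies within $0.61\ell_j$ of a vertex. Two pairs of coordinates in $\mathbb R^3$ must overlap, so (3) gives

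$$0.057\ell_j\le D\le0.61\ell_j\quad\text{on level-}j\text{ routes}.\tag{8}$$

**Lemma B.3 (double step).** *Let $t,t+1\in I_j$ and $\ell=\ell_j$. Suppose that $y_t=0$ and that $x_t$ is within $3\delta\ell$ of a level-$j$ route. For any unit vector $e$, two subgradients can be chosen so that $y_{t+2}=0$ and*
$$\|x_{t+2}-x_t-\omega e\|\le0.12\,\omega+AL\ell(\tau_t-\tau_{t+1}),\qquad\omega:=100AL\ell\,\eta_{t+1}\le\delta\ell.$$

*Proof.* Let $a$ be a point of $\delta\ell\mathbb Z^3$ nearest to $x_t-10\delta\ell e$. By (8), $a\in P_j$. Let $c$ be its color. For $\kappa\in[0,S]$, consider
$$g_t=(\nabla W(x_t),-\kappa),\qquad x_{t+1}=x_t-\eta_t\nabla W(x_t),$$
$$g_{t+1}=\big(\nabla W(x_{t+1})-K(x_{t+1}-a),\ R^c\big).$$
We have $\|x_{t+1}-x_t\|\le\eta_*L\ell\le\delta\ell/100$. Hence

$$\|x_{t+1}-a-10\delta\ell e\|\le\delta\ell,\qquad \ell/20\le D(x_{t+1})\le\ell,\tag{9}$$

and both $g_t$ and $g_{t+1}$ have norm at most $G_F$.

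The quantity $\kappa\eta_t-R^c\eta_{t+1}$ is continuous in $\kappa$. It is negative at $\kappa=0$. It is nonnegative at $\kappa=S$, because $A\eta_t\ge A\tau_{t+1}\ge\eta_{t+1}$. Choose $\kappa$ to be a zero. Then $y_{t+1}=R^c\eta_{t+1}$ and $y_{t+2}=0$.

By (7), $g_t$ is a subgradient. To prove that $g_{t+1}$ is one, we show that $q_a$ attains the maximum in (6) at $(x_{t+1},y_{t+1})$. Write $\eta_{t+1}=\zeta B\ell^2$, so that $1\le\zeta\le Ab^2=R/2$. Since $\|x_{t+1}-a\|\le11\delta\ell$ and $B=250K\delta^2$,
$$q_a\ge B\ell^2\big[R^{2c}(\zeta-\tfrac12)-\tfrac14\big]\ge\tfrac14B\ell^2R^{2c}\zeta>0.$$
There are four kinds of competing points $a'$.

- *Same level and color.* Then $\|x_{t+1}-a'\|\ge25\delta\ell-11\delta\ell>\|x_{t+1}-a\|$, so $q_{a'}\le q_a$.
- *Same level, smaller color.* Then $q_{a'}\le B\ell^2R^{2c-1}\zeta\le q_a$.
- *Same level, larger color $c'$.* Then $q_{a'}\le B\ell^2R^{c'}(R^c\zeta-R^{c'}/2)\le0$.
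- *Another level.* Comparing values of $D$ and using (9) gives $\|x_{t+1}-a'\|\ge\ell/25$. By the choice of $\delta$, $q_{a'}\le R^{2M+1}B\ell^2-K\ell^2/1250\le0$.

Thus $W+q_a$ is smooth near this point and touches $F$ from below there. Its gradient $g_{t+1}$ is therefore a subgradient of $F$.

Finally, (9) shows that $\eta_{t+1}K(x_{t+1}-a)$ is within $0.1\omega$ of $\omega e$. The two terms involving $\nabla W$ contribute at most
$$L\ell(A\tau_t+\eta_{t+1})\le0.02\,\omega+AL\ell(\tau_t-\tau_{t+1}).\qquad∎$$

**Lemma B.4 (move).** *Let $t\in I_j$, $v\in V_j\setminus\{\mathbf 1\}$, $y_t=0$ and $\|x_t-o_j(v)\|\le2\delta\ell_j$. Suppose that the indices of $I_j$ from $t$ onward have mass at least $1/(5A)$. Then the run can reach a point with $y=0$ and $\|x-o_j(v^+)\|\le\delta\ell_j$, using indices of $I_j$ of mass at most $1/(10A)$.*

*Proof.* Write $\ell=\ell_j$. Place at most $3/(2\delta)$ targets along the route, including its endpoints, with consecutive targets at most $\delta\ell$ apart. For each target in turn, take double steps with $e$ pointing at it until its distance is at most $\delta\ell$. Each target starts at distance at most $2\delta\ell$.

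Since $\omega\le\delta\ell$, a double step at times $i,i+1$ changes the distance by at most
$$-0.88\,\omega+AL\ell(\tau_i-\tau_{i+1}).$$
By monotonicity, the second terms sum to at most $AL\ell\tau_1\le\delta\ell/100$. So every double step starts within $3\delta\ell$ of the route.

Summing over any initial portion of the move gives $88AL\ell\sum\tau_{i+1}\le3.01\ell$. The mass of that portion is at most
$$\frac{6.02}{88AL}+\tau_1\le\frac1{10A}.$$
By induction, the next two indices always lie in $I_j$, so Lemma B.3 remains applicable. Since $I_j$ is finite, the move ends. ∎

### B.4. Proof of Proposition B.2

Call the iterate *parked at $v\ne\mathbf 1$* if $y=0$ and $x=v+sn+\nu\in C_v$, with $s>0$ and $\|\nu\|\le10\delta s$. A free step multiplies $x-v$ by $1-\eta_t$, so it keeps the iterate parked. In epoch $j$, call a parked iterate *ready* if $\|x-o_j(v)\|\le2\delta\ell_j$.

Start at $(\frac12\mathbf 1,0)$, which is parked at $0$. Use the following instructions.

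1. If the iterate is ready and the remaining mass of the epoch is at least $1/(5A)$, make a move. At any other parked iterate, take a free step.
2. After a move to $o_j(\mathbf 1)$, take free steps until $x\in C_0$. Call this a *descent*.

A move to any other station ends parked and ready. The current vertex always belongs to $V_j$, because the sets $V_j$ increase.

A descent starts in $U$ with $\|\nu\|\le10\delta\,m(s)$. A free step there replaces $\nu$ by $(1-\eta_t)\nu$ and $s$ by $s-\eta_tm(s)$. The new value of $m$ is at least $(1-\eta_t)m(s)$, so the inequality is preserved. As $\sum_t\eta_t=\infty$, the descent ends. It ends parked at $0$, with $s\ge0.8$.

Put $s_j=\sqrt3\ell_j/16$. We claim that $s\ge s_j$ whenever epoch $j$ begins at a parked iterate, or a descent ends in epoch $j$. This holds initially and after each descent.

Starting from $s\ge s_j$, free steps make the iterate ready no later than the first time that $s\le s_j$. At that time its distance from the station is at most $s_j(\eta_*+10\delta)\le2\delta\ell_j$. Unless the epoch ends first, this takes mass at most $1+\log(1/s_j)$.

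Moves then follow until a descent starts or the remaining mass is below $1/(5A)$. In the latter case, the remaining free steps multiply $s$ by at least $4/5$. Thus a parked iterate has $s>s_{j+1}$ at the end of epoch $j$, which proves the claim.

Suppose that there are only finitely many descents, and let $\mu_j$ be the mass of $I_j$. Every sufficiently late epoch then contains at least $\mu_j-2-\log(1/s_j)$ moves. Each move raises the height of the current vertex by $\ell_j^2/4$. But
$$\sum_j\mu_j\ell_j^2\ge\frac1{Bb^2}\sum_t\tau_t^2=\infty,\qquad\sum_j\big(2+\log(1/s_j)\big)\ell_j^2<\infty.$$
This contradicts $H\le3/4$. Hence there are infinitely many descents, and their epochs tend to infinity.

The starting points of the descents tend to $(\mathbf 1,0)$. Their endpoints tend to $(\frac12\mathbf 1,0)$, because $\eta_t\to0$ and $\|\nu\|\le\delta\ell_j$ throughout a descent begun in epoch $j$. The starting points of the first moves after the descents tend to $(0,0)$.

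Finally, $x_t$ stays within distance one of $\Gamma$, and $|y_t|\le R^M\eta_*$. The run is therefore bounded. ∎

### B.5. Proof of Theorem 4.2

We add two coordinates. The coordinate $u$ keeps gradient norms in $[1/2,1]$, and the coordinate $w$ separates the iterates.

Let $\chi(w)=w^2/2$ for $|w|\le1$ and $\chi(w)=|w|-1/2$ otherwise. Define
$$f_0(x,y,u,w)=\beta F(x,y)+\tfrac12|u|+\beta\chi(w).$$
Choose $\beta>0$ with $\beta(G_F+1)\le1/4$, $\beta(L+K)\le1/2$ and $A\beta\tau_1\le\eta_*$. Then $f_0$ is $\frac34$-Lipschitz, $\frac12$-weakly convex and bounded below.

Start with $u_1=0$ and $w_1=1$. In the coordinate $u$, always use a subgradient $\pm1/2$. If $g_t^F$ is the subgradient chosen for $F$, the full subgradient satisfies
$$\|g_t\|^2=\tfrac14+\beta^2\|g_t^F\|^2+\beta^2w_t^2,\qquad w_t=\prod_{s<t}(1-\beta\eta_s).$$
Its norm lies in $[1/2,1]$. By induction, the effective step $\beta\eta_t$ for $F$ is a continuous function of $(g_1^F,\dots,g_t^F)$ with values in $[\beta\tau_t,A\beta\tau_t]$. Proposition B.2 applies with envelope $\beta\tau_t$.

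The sequence $w_t$ is positive and decreases strictly to zero. Also $|u_{t+1}|\le\max\{|u_t|-\eta_t/2,\ \eta_t/2\}$, so $u_t\to0$. Thus the full sequence $z_t$ is bounded. It has the three limit points of Proposition B.2, each with $u=w=0$.

We now remove the choice of subgradient. Pick radii $r_t\le1/4$ such that the closed balls $\bar B(z_t,r_t)$ are disjoint and lie in $\{w>0\}$. Define
$$Q_t(z)=f_0(z_t)+\langle g_t,z-z_t\rangle-\tfrac12\|z-z_t\|^2+\tfrac14r_t^2,\qquad f=\max\{f_0,\sup_tQ_t\}.$$
Weak convexity of $f_0$ gives
$$Q_t(z)\le f_0(z)+\tfrac14\big(r_t^2-\|z-z_t\|^2\big).$$
Hence $Q_t$ exceeds $f_0$ only inside its own ball, and $f=Q_t$ near $z_t$. In particular, $\nabla f(z_t)=g_t$, so the method run on $f$ produces exactly this sequence.

Each $\max\{f_0,Q_t\}$ is 1-Lipschitz and 1-weakly convex, and so is their supremum $f$. Moreover, $f\ge f_0$, with equality on $\{w=0\}$. Thus $f(x,0,0,0)=\beta W(x)$. The limit point with $x=\frac12\mathbf 1$ is therefore not stationary, and $f(z_t)$ has both $0$ and $3\beta/4$ as limit points. Projection onto a ball whose interior contains the closure of the run changes none of these statements.

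For prescribed steps, add to $Q_1$ a convex Huber function that equals $\frac12(1+1/\eta_1)\|z-z_1\|^2$ near $z_1$ and has Lipschitz constant $\varsigma$. The modified piece exceeds $f_0$ only within distance $r_1+4\varsigma$ of $z_1$. For small $r_1$ and $\varsigma$, all the preceding properties persist. Near $z_1$, the gradient is now $g_1+(z-z_1)/\eta_1$. The first step therefore maps a whole neighborhood of $z_1$ to $z_2$. ∎

### B.6. Proof of Theorem 4.3

Part (a) follows from the proof of Theorem 5.1 below, with $p=2$ and zero noise. That proof allows any choice of subgradients.

For (b), take $A=1$ and $f=\beta F$, with $\beta$ as in Section B.5. Apply Proposition B.2 to the steps $\beta\eta_t$. If $d>4$, let $f$ ignore the extra coordinates.

For (c), Lemma A.3 gives

$$\varphi(z_{t+1})\le\varphi(z_t)-\tfrac{\eta_t}2\|\nabla\varphi(z_t)\|^2+\rho G^2\eta_t^2.\tag{10}$$

Suppose that $\varphi(z_t)$ has no limit. By Lemma A.2, there is a non-critical value $c$ strictly between its lower and upper limits. By compactness, some $\varepsilon>0$ satisfies $\|\nabla\varphi(z_t)\|\ge\varepsilon$ whenever $|\varphi(z_t)-c|\le\varepsilon$.

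For large $t$, the increments of $\varphi(z_t)$ have absolute value below $\varepsilon$. By (10), they are negative inside this band. Hence $\varphi(z_t)\le c$ implies $\varphi(z_{t+1})\le c$, a contradiction. So $\varphi(z_t)$ has a limit.

If the run did not converge, Lemma A.4 and (10) would give a fixed decrease of $\varphi$ on infinitely many disjoint intervals. This is impossible for a sequence with a limit. ∎

### B.7. Proofs of Theorem 5.1 and Corollary 5.2

Write $\mathbb E_t$ for expectation conditional on the past. We have $\mathbb E_t\|g_t\|^p\le(G+\sigma)^p$. Apply $a\wedge a'\le a^{p-1}(a')^{2-p}$ to the remainder in Lemma A.3. This gives
$$\mathbb E_t\varphi(z_{t+1})\le\varphi(z_t)-\tfrac{\eta_t}2\|\nabla\varphi(z_t)\|^2+\rho^{p-1}(4G)^{2-p}(G+\sigma)^p\eta_t^p.$$
Since $\varphi$ is bounded below, summing and taking expectations shows that $\sum_t\eta_t\|\nabla\varphi(z_t)\|^2<\infty$ almost surely.

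A series of martingale differences with summable $p$-th moments converges almost surely when $1<p\le2$ (Hall & Heyde, 1980, Theorem 2.17). Apply this to $\eta_t(\|g_t\|-\mathbb E_t\|g_t\|)$. Since $\|z_{t+1}-z_t\|\le\eta_t\|g_t\|$, the hypothesis of Lemma A.4 holds almost surely with $C=G+\sigma$. Non-convergence would then make $\sum_t\eta_t\|\nabla\varphi(z_t)\|^2$ infinite. This proves Theorem 5.1.

Sub-Weibull noise has bounded variance, so Theorem 5.1 gives both sufficiency claims of Corollary 5.2. Necessity in (b) is Theorem 4.2 with prescribed steps and an exact oracle.

For necessity in (a), take $f(z)=\frac\beta2\|z\|^2$ on $[-1,1]^d$, with $\beta\eta_1<1$ and $z_1=(1,0,\dots,0)$. Put noise only in the second coordinate. The first coordinate decreases strictly and deterministically, so an oracle $g(z,\xi)$ can read $t$ from it.

At time $t$, let the noise equal $\pm3/\eta_t$ with probability $\pi_t/2$ each, and zero otherwise, where $\pi_t=1\wedge(\sigma\eta_t/3)^p$. At points not visited by the run, use zero noise. Assumption 1.1 holds. If $\sum_t\eta_t^p=\infty$, the second Borel–Cantelli lemma gives infinitely many nonzero noise values almost surely. Each sends the second coordinate to $\pm1$. The only stationary point is the origin, so the run does not converge. ∎
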